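# Randomized Data Splitting for Distributed Least Squares with Optimal Bit Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider least squares problems in $d$ variables whose data have been spread over $N$ machines by a one-time random orthogonal transform. Candès, Jiang and Pilanci bound the number of rounds needed after this step independently of the condition number $\kappa$. Their messages are real vectors, and existing finite-precision preconditioned methods pay a factor $\log\kappa$ in every round. We remove $\kappa$ from the number of bits as well. Our method has a smaller error bound than theirs at every iteration, and reaches relative error $\epsilon$ with $O(d\log(1/\epsilon))$ bits per machine, whatever the conditioning, scale or word length of the data. We prove a matching lower bound. At high accuracy the leading constants also agree as the distortion of the transform tends to zero. With coding limited to $O(d^2)$ operations per message, the cost is $O(d\log(d/\epsilon))$ bits. The approach extends to arbitrary convex regularizers.

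## 1. Introduction

Let $A\in\mathbb R^{n\times d}$ have full column rank and condition number $\kappa$, and let $x^*$ minimize $f(x)=\frac12\|Ax-b\|^2$. Candès, Jiang and Pilanci (henceforth CJP) give worker $i$ a randomly mixed batch $(S_iA,S_ib)$. Their main result, Theorem 2, states that if each batch has distortion at most $\delta$, the local iterates of their RDMM algorithm satisfy

$$\frac1N\sum_{i=1}^N f(x_i^t)-f(x^*)\le\frac{\delta^{2(t-1)}}{(1-\delta)^2}f(x^*).\tag{1}$$

In each iteration every worker sends order $Nd$ real numbers. The condition number is absent from (1), but it returns once these numbers are given a fixed finite encoding.

In this paper we strengthen (1) to a guarantee on bits. For $\delta$ bounded away from one, our method improves on (1) with one message of $d\log_2(1/\delta)+O(d)$ bits in each direction per round, and the resulting total is optimal. The difficulty is that each worker knows a different approximation to $A^\top A$, and making these agree would mean transmitting a matrix. We show that it is enough to agree on the binary exponents of the $d$ Cholesky pivots, which costs $O(d)$ bits.

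As in CJP, the one-time distribution of the data is not charged and local arithmetic is exact. Every later bit is counted. Worker 1 also serves as the master. A round consists of one message from each worker to the master, followed by a broadcast. We call $x$ an *$\epsilon$-solution* if $f(x)-f(x^*)\le\epsilon f(x^*)$. Throughout, $N,d\ge2$.

## 2. Related Work

Condition-number-free round counts are known for randomized preconditioning (Rokhlin & Tygert, 2008) and iterative sketching (Pilanci & Wainwright, 2016). Distributed Newton-type methods exploit similar local Hessians in the same way (Shamir et al., 2014; Zhang & Xiao, 2015; Wang et al., 2018). Our outer iteration is the heavy-ball method (Polyak, 1964) with a sketched preconditioner (Ozaslan et al., 2019). Its rate with exact messages is classical, and debiased averaging can do better for particular sketches (Dereziński et al., 2020). All these analyses assume real-valued messages.

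The closest results that count bits are those of Alimisis et al. (2021) and Ghadiri et al. (2024). For least squares they use in total, respectively,

$$O\big(Nd^2\log(dN\kappa)+Nd\log(N\kappa)\log(1/\epsilon)\big)\quad\text{and}\quad\tilde O\big(d^2L+Nd(L+\log\kappa)\log(1/\epsilon)\big)$$

bits, with their own normalizations of $\epsilon$, where $L$ is the word length. Both allow arbitrary partitions. Their $d^2$ terms pay for a preconditioner, which preprocessing supplies here, so the fair comparison is with their second terms. We reduce those to $O(Nd\log(1/\epsilon))$. Quantized first-order methods (Magnússon et al., 2019; Lin et al., 2020) use shrinking grids as we do, but depend polynomially on $\kappa$. Our lower bounds are volume arguments in the tradition of Tsitsiklis & Luo (1987).

Our code combines several known ideas. Sending residues to a receiver with side information is nested lattice coding (Zamir et al., 2002), used for mean estimation by Davies et al. (2021). The rounding rule is the nearest-plane algorithm of Babai (1986), in the stochastic form considered by Chee et al. (2023). Grid spacings inversely proportional to Cholesky pivots appear in Lifar et al. (2026). Harbuzova et al. (2026) quantize an isotropic source in a metric known only to the encoder, and Juba et al. (2011) use hashing to reconcile different priors. We enumerate lattice points as in Fincke & Pohst (1985) and count them as in Mazo & Odlyzko (1990). To our knowledge, the new elements are an efficient code for two parties with different ill-conditioned metrics and the resulting optimal bound for least squares.

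## 3. Quantization Lower Bound

We first show that no standard quantizer can remove the factor $\log\kappa$. For a unit vector $v$ let

$$A=vv^\top+\kappa(I-vv^\top),\qquad x^*=v .$$

Both parties know the point $0$, whose error $\|A(0-x^*)\|$ is one. The sender knows $v$ and wishes to convey a point $x$ with half this error. Such a point has $\langle x,v\rangle\ge\frac12$ and lies within $1/(2\kappa)$ of the line through $v$. Hence the angle between $x$ and $v$ has tangent at most $1/\kappa$.

For a given $x$, these $v$ lie in a spherical cap of normalized measure at most $\frac12\kappa^{-(d-1)}$. If a $B$-bit message is decoded without reference to the data and succeeds for half of all $v$, then

$$B\ge(d-1)\log_2\kappa .$$

The decoder must therefore make use of its own local data.

## 4. Triangular Coding For Quadratic Loss

### 4.1. Randomized Preprocessing

**Definition 1.** The matrices $\{S_i\}_{i=1}^N$ are *$\delta$-stable*, for $0<\delta<1$, if $\sum_iS_i^\top S_i=I$ and

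$$(1-\delta)\|w\|^2\le N\|S_iw\|^2\le(1+\delta)\|w\|^2\qquad\text{for all } i\text{ and all }w\in\operatorname{range}[A\ \ b].$$

This is the condition of CJP with two adjustments. We write the normalizing factor $N$ explicitly, since without it the two requirements force $\delta\ge1-1/N$. We also include the column $b$, which for a data-oblivious transform only changes $d$ to $d+1$.

A random equal partition of the rows of a randomized Hadamard matrix is $\delta$-stable with probability $0.99$ once $n/N\gtrsim\delta^{-2}(d+\log n)\log(dN)$ (Tropp, 2011, with a union bound). For a Haar orthogonal matrix, $n/N\gtrsim\delta^{-2}(d+\log N)$ suffices. Our upper bounds hold for every fixed stable decomposition.

From one QR factorization, worker $i$ obtains

$$f_i(x):=\tfrac N2\|S_i(Ax-b)\|^2=\tfrac12\|R_i(x-z_i)\|^2+\tfrac12\tau_i^2 ,$$

where $R_i$ is upper triangular with positive diagonal and $\tau_i\ge0$. Note that $f=\frac1N\sum_if_i$. Let $H_i=R_i^\top R_i$, let $R^\top R=A^\top A$ be the global Cholesky factorization, and put

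$$r=\|Ax^*-b\|,\qquad s=\sqrt{1-\delta^2},\qquad\chi=2\sqrt{\frac{1+\delta}{1-\delta}} .$$

By stability, $\tau_i=0$ exactly when $r=0$, and then every worker outputs $z_i=x^*$. Assume $r>0$.

**Lemma 1.** *For all $i$ and $j$:*

1. *$\|R_iR^{-1}\|\le\chi$ and $\|RR_i^{-1}\|\le\chi$.*
2. *The ratios $(R_i)_{jj}/(R_1)_{jj}$ and $\tau_i/\tau_1$ lie in $[2/\chi,\chi/2]$, and $|\tau_i^2-r^2|\le\delta r^2$.*
3. *$\|R(z_i-x^*)\|\le\delta r/s$.*

**Handshake.** Let $\beta_j=\lfloor\log_2(R_1)_{jj}\rfloor$ and $\beta_0=\lfloor\log_2\tau_1\rfloor$. The master broadcasts these $d+1$ integers modulo $2\lceil\log_2\chi\rceil+1$. By Lemma 1, each worker's own exponents differ from them by at most $\lceil\log_2\chi\rceil$, so it recovers them exactly.

All workers divide column $j$ by $2^{\beta_j}$, a change of variables that they undo at the end, and set $\tau=2^{\beta_0}$. From now on,

$$\text{all diagonal entries of }R_i\text{ and }R_i^{-\top}\text{ lie in }[1/\chi,\chi],\qquad r/\chi\le\tau\le2r.\tag{2}$$

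The off-diagonal entries may be arbitrarily large, and they differ between workers.

### 4.2. The Code

The parties share a grid size $h$, an integer modulus $q$, a prime $p$ and a uniformly random $\alpha\in\mathbb F_p$. They split $[d]$ into $\lceil d/\ell\rceil$ consecutive blocks of size at most $\ell$. The sender holds an upper triangular matrix $T$ and the receiver holds another, $T'$, both with diagonal entries in $[1/\chi,\chi]$. For lower triangular matrices, reverse the order of the coordinates.

**Sending $v$.** For $j=d,\dots,1$, compute

$$c_j=v_j-T_{jj}^{-1}\sum_{l>j}T_{jl}(\hat v_l-v_l).$$

Round $c_j$ at random to an adjacent point $\hat v_j\in h\mathbb Z$, with conditional mean $c_j$. Write $\hat v=h(qw+u)$ with $w\in\mathbb Z^d$ and $u\in\{0,\dots,q-1\}^d$. Send $u$ and, for each block $J$, the hash $\sum_{j\in J}w_j\alpha^{j-\min J}\bmod p$.

**Decoding with a guess $\tilde v$.** Process the blocks from last to first. Once the later blocks are known, the only unknown in

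$$\big\|\big(T'(\hat v-\tilde v)\big)_J\big\|\le\frac{qh\sqrt\ell}{3\chi}\tag{3}$$

is $w_J$. List all integer vectors $w_J$ satisfying (3), and select the one with the transmitted hash.

**Lemma 2.** *Each list has at most $4^\ell$ elements, and at most one if $\ell=1$. If $p>\ell$, two distinct elements of a list determined independently of $\alpha$ have equal hashes with probability at most $\ell/p$. Sending and decoding take $O(d^2+d\ell4^\ell)$ operations.*

### 4.3. Distributed and Parallel Computing

Let $\rho_0=\delta/(1+s)$, so that $\delta/2<\rho_0<\delta$. Choose a rate $\rho\in(\rho_0,\delta]$, a block length $\ell\in[d]$, a grid multiplier $\theta\ge1$, a number of rounds $k\ge1$ and a failure probability $\eta\in(0,1)$. Define

$$\gamma=\frac{\rho_0}\rho,\qquad\Gamma=\frac1{(1-\gamma)^2},\qquad\Lambda=\Big\lceil\log_2\frac{12kNd}\eta\Big\rceil,\qquad\psi_t=\frac{(1+t)\gamma^t}\theta\sqrt{\frac d\ell}.$$

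Fix a prime $p$ between $2^{2\ell+\Lambda}$ and $2^{2\ell+\Lambda+1}$. Round $t$ uses the grid size $h_t$ below, and as modulus the least power of two $q_t$ satisfying the stated inequality:

$$h_t=\frac{\theta\delta\tau\rho^t}{10s\chi^2\Gamma\sqrt d},\qquad q_t\ge\frac{450\chi^5\Gamma}\delta\Big(\sqrt{1+\Lambda/\ell}+\psi_t\Big).\tag{4}$$

Whether sending or decoding, worker $i$ uses $R_i$ as its triangular matrix for iterates and $R_i^{-\top}$ for gradients.

> **Algorithm 1** Triangular Coding for LS ($N$ Workers)
>
> **Input:** Batches $\{S_iA,S_ib\}$ and the parameters above.
>
> **Round 0.** The master broadcasts the handshake and $\alpha$. It sends $y^0=z_1$, with rounded value $x^0$. Worker $i$ decodes with guess $z_i$.
>
> **for** $t=1$ **to** $k$ **do**
>
> 1. Worker $i$ sends $\nabla f_i(x^{t-1})$, with rounded value $g_i^t$. The master decodes with guess $0$ if $t=1$, and with guess $g_i^{t-1}+H_1(x^{t-1}-x^{t-2})$ otherwise.
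> 2. With $\bar g^t=\frac1N\sum_ig_i^t$, $\omega_1=1$ and $\omega_t=1+\rho_0^2$ for $t\ge2$, the master computes
> $$y^t=\omega_t\big(x^{t-1}-s^2H_1^{-1}\bar g^t\big)+(1-\omega_t)x^{t-2}.$$
> 3. The master sends $y^t$, with rounded value $x^t$. Each worker decodes with guess $x^{t-1}$.
>
> **Output:** $x^k$, at every worker.

The analysis splits the error into a deterministic part, which decays at rate $\rho_0$, and a linear function of the rounding errors, which decays at rate $\rho$. The second part is subgaussian in the coordinates of every worker. It therefore has little mass in any one block, which is what permits short blocks in (3). The proof is in Appendix A.3.

**Theorem 3** (Triangular Coding for Quadratic Loss)**.** *Let $\{S_i\}$ be $\delta$-stable. With probability at least $1-\eta$, for every $0\le t\le k$ all workers hold the same vector $x^t$ after round $t$, and*

$$f(x^t)-f(x^*)\le\frac{\delta^2}{1-\delta^2}\Big((1+st)\rho_0^t+\theta\rho^t\Big)^2f(x^*).\tag{5}$$

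*The number of bits in each message of round $t$, including the setup in round $0$, is at most*

$$d\log_2\frac1\delta+d\log_2(1+\psi_t)+Cd\Big(\log(\chi\Gamma)+\frac\Lambda\ell\Big),\tag{6}$$

*where $C$ is an absolute constant. Each message is computed and decoded in $O(d^2+d\ell4^\ell)$ operations.*

Neither (5) nor (6) involves the conditioning of $A$, and no bound on $\|A\|$, $\|x^*\|$ or $r$ is an input.

To compare with (1), take $\rho=\delta$ and $\theta=1$. Since $(1+st)\rho_0^t\le(1+s)^t\rho_0^t=\delta^t$, the right side of (5) is at most that of (1) multiplied by $4\delta^4(1-\delta)/(1+\delta)<1$. Any $\rho<\delta$ gives an exponential improvement in $t$.

**Corollary 4** (Total Communication)**.** *Let $\delta\le0.9$, $\epsilon\le\delta^2$ and $\rho=\delta$, and take $k+1=\lceil\log(22\theta^2/\epsilon)/(2\log(1/\delta))\rceil$. Write*

$$\mathcal B(\epsilon)=\Big(1+O\Big(\frac1{\log(1/\delta)}\Big)\Big)\frac d2\log_2\frac1\epsilon+O\Big(d\log\frac2\delta\Big).$$

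*With probability at least $1-\eta$, every worker obtains an $\epsilon$-solution. The cost in each direction of each link is as follows.*

| | $\ell$ | $\theta$ | Assumption | Total bits | Operations per message |
|---|---|---|---|---|---|
| (a) | $d$ | $1$ | $\Lambda=O(d)$ | $\mathcal B(\epsilon)$ | $2^{O(d)}$ |
| (b) | $\lceil\frac14\log_2d\rceil$ | $1$ | $\Lambda=O(\log d)$ | $\mathcal B(\epsilon)+O(d\log^2d)$ | $O(d^2)$ |
| (c) | $\lceil\frac14\log_2d\rceil$ | $\sqrt d$ | $\Lambda=O(\log d)$ | $\mathcal B(\epsilon/d)$ | $O(d^2)$ |

In (b) and (c), coding costs the same order of work as a back-substitution. The assumption on $\Lambda$ there says that $N$, $k$ and $1/\eta$ are polynomial in $d$.

There is also a deterministic version that needs no such assumption. Take $\ell=1$, round to the nearest grid point, omit the hashes, and replace $\sqrt{1+\Lambda/\ell}$ by $\sqrt d$ in (4). Then (5) always holds, with $d\log_2(\sqrt d/\delta)+O(d\log(\chi\Gamma))$ bits and $O(d^2)$ operations per message.

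### 4.4. Optimality

The next bounds allow unlimited rounds, computation and shared randomness. As usual, a worker's output is a function of its data, the randomness and the string of bits it receives.

**Theorem 5** (Lower Bound)**.** *Let $S_1,\dots,S_N$ be the row blocks of an orthogonal matrix $S$ known to all workers, each block having at least $d+1$ rows. Suppose worker $i$ always receives at most $B$ bits.*

*(a) Fix $S$. If worker $i$ outputs an $\epsilon$-solution with probability at least $1/2$ on every instance for which $\{S_j\}$ is $\delta$-stable, then*
$$B\ge\frac d2\log_2\frac{\delta^2}{20\epsilon}-2.$$

*(b) Let $S$ be random and independent of the data. Fix $A$ with orthonormal columns such that $\|S_iA\|^2\le3/(2N)$ with probability at least $0.9$. If, for every $b$, worker $i$ outputs an $\epsilon$-solution with probability at least $1/2$, then*
$$B\ge\frac d2\log_2\frac{dN}{200n\epsilon}-3.$$

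Under the assumptions of Corollary 4(a), the complexity per link is thus $\Theta(d\log(1/\epsilon))$ for all $\epsilon\le(\delta/5)^4$. The ratio of the upper and lower bounds tends to one when $\delta\to0$ and $\log(1/\epsilon)/\log(1/\delta)\to\infty$. Version (c) has optimal order whenever, in addition, $\epsilon\le1/d$. Part (b) shows that drawing the transform after the instance is fixed does not avoid the lower bound.

## 5. Triangular Coding For Regularized Least Squares

Let $\phi$ be a closed proper convex function known to all workers, and now let $x^*$ minimize $f+\phi$. We modify Algorithm 1 as follows.

Use $z_i=\arg\min(f_i+\phi)$ and $\tau_i=\sqrt{2f_i(z_i)}$. In round 1, use $\nabla f_1(x^0)$ as the guess for each gradient. Replace step 2 by the proximal step

$$y^t=\arg\min_y\ \langle\bar g^t,y\rangle+\phi(y)+\frac1{2s^2}\|R_1(y-x^{t-1})\|^2 .$$

Take $\ell=d$ and $h_t=\tau(2\delta)^{t+1}/\sqrt d$. For a sufficiently large absolute integer constant $C$, let $q$ be the least power of two above $C/\delta$, and run the handshake modulo $C$.

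**Theorem 6** (Triangular Coding for Regularized Least Squares)**.** *Let $\{S_i\}$ be $\delta$-stable with $\delta\le1/4$. With probability at least $1-\eta$, for every $t\le k$ all workers hold the same $x^t$ after round $t$, and*

$$\|A(x^t-x^*)\|\le O\big((2\delta)^{t+1}\big)\,\|Ax^*-b\|.$$

*Each message has $d\log_2(1/\delta)+O(d+\Lambda)$ bits. A deterministic version uses $d\log_2(\sqrt d/\delta)+O(d)$ bits and $O(d^2)$ coding operations per message. All implied constants are absolute.*

Theorem 4 of CJP bounds the objective gap for two workers and a smooth, strongly convex regularizer, at a rate that depends on the regularizer's conditioning. Theorem 6 bounds the prediction error for any $N$, and covers the Lasso and convex constraints. In the constrained case, the master's point $y^t$ is feasible and obeys the same bound.

## 6. Discussion

Random mixing gives every worker an approximation to the global geometry. This is enough to decode messages as well as to precondition, and it makes the communication of an ill-conditioned problem as cheap as that of a perfectly conditioned one. The precision of the local arithmetic must still reflect the conditioning.

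Two questions remain open. One is whether polynomial-time decoding can avoid the additive $O(d\log d)$ bits in Corollary 4(c). The other is the exact leading constant when $\delta$ is fixed.

## References

Alimisis, F., Davies, P., and Alistarh, D. Communication-efficient distributed optimization with quantized preconditioners. *ICML*, 2021.

Babai, L. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 6, 1986.

Candès, E., Jiang, Q., and Pilanci, M. Randomized alternating direction methods for efficient distributed optimization. Preprint.

Chee, J., Cai, Y., Kuleshov, V., and De Sa, C. QuIP: 2-bit quantization of large language models with guarantees. *NeurIPS*, 2023.

Davies, P., Gurunathan, V., Moshrefi, N., Ashkboos, S., and Alistarh, D. New bounds for distributed mean estimation and variance reduction. *ICLR*, 2021.

Dereziński, M., Bartan, B., Pilanci, M., and Mahoney, M. W. Debiasing distributed second order optimization with surrogate sketching and scaled regularization. *NeurIPS*, 2020.

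Fincke, U. and Pohst, M. Improved methods for calculating vectors of short length in a lattice, including a complexity analysis. *Math. Comp.*, 44, 1985.

Ghadiri, M., Lee, Y. T., Padmanabhan, S., Swartworth, W., Woodruff, D. P., and Ye, G. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.

Harbuzova, A., Ordentlich, O., and Polyanskiy, Y. Price of metric universality in vector quantization is at most 0.11 bit. arXiv:2602.05790, 2026.

Juba, B., Kalai, A. T., Khanna, S., and Sudan, M. Compression without a common prior. *Innovations in Computer Science*, 2011.

Lifar, E., Savkin, S., Ordentlich, O., and Polyanskiy, Y. WaterSIC: Information-theoretically (near) optimal linear layer quantization. arXiv:2603.04956, 2026.

Lin, C.-Y., Kostina, V., and Hassibi, B. Differentially quantized gradient methods. arXiv:2002.02508, 2020.

Magnússon, S., Shokri-Ghadikolaei, H., and Li, N. On maintaining linear convergence of distributed learning and optimization under limited communication. arXiv:1902.11163, 2019.

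Mazo, J. E. and Odlyzko, A. M. Lattice points in high-dimensional spheres. *Monatsh. Math.*, 110, 1990.

Ozaslan, I. K., Pilanci, M., and Arikan, O. Iterative Hessian sketch with momentum. *ICASSP*, 2019.

Pilanci, M. and Wainwright, M. J. Iterative Hessian sketch. *JMLR*, 17, 2016.

Polyak, B. T. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 4, 1964.

Rokhlin, V. and Tygert, M. A fast randomized algorithm for overdetermined linear least-squares regression. *PNAS*, 105, 2008.

Shamir, O., Srebro, N., and Zhang, T. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

Tropp, J. A. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*, 3, 2011.

Tsitsiklis, J. N. and Luo, Z.-Q. Communication complexity of convex optimization. *J. Complexity*, 3, 1987.

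Wang, S., Roosta-Khorasani, F., Xu, P., and Mahoney, M. W. GIANT: Globally improved approximate Newton method for distributed optimization. *NeurIPS*, 2018.

Zamir, R., Shamai, S., and Erez, U. Nested linear/lattice codes for structured multiterminal binning. *IEEE Trans. Inf. Theory*, 48, 2002.

Zhang, Y. and Xiao, L. DiSCO: Distributed optimization for self-concordant empirical loss. *ICML*, 2015.

## A. Missing Proofs

### A.1. Proof of Lemma 1

Stability gives $\|R_iR^{-1}\|\le\sqrt{1+\delta}$ and $\|RR_i^{-1}\|\le1/\sqrt{1-\delta}$, which proves part 1.

It follows that $R_iR_1^{-1}$ and its inverse have norm at most $\chi/2$. This matrix is triangular, so its eigenvalues are the ratios $(R_i)_{jj}/(R_1)_{jj}$. Minimizing over $x$ in $(1-\delta)f\le f_i\le(1+\delta)f$ gives the claims about $\tau_i$. This proves part 2.

For part 3, put $a=Az_i-b$, $a^*=Ax^*-b$ and $\Delta=a-a^*$. The optimality conditions give

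$$\langle\nabla f_i(z_i)-\nabla f(x^*),z_i-x^*\rangle\le0,\qquad\text{that is,}\qquad\langle NS_i^\top S_ia-a^*,\Delta\rangle\le0.$$

By monotonicity of $\partial\phi$, this also holds in the setting of Section 5. The symmetric form $I-NS_i^\top S_i$ has norm at most $\delta$ on $\operatorname{range}[A\ b]$. Hence $\|\Delta\|^2\le\langle(I-NS_i^\top S_i)a,\Delta\rangle\le\delta\|a\|\|\Delta\|$, so

$$\|A(z_i-x^*)\|\le\delta\|Az_i-b\|.\tag{7}$$

Without a regularizer $\|a\|^2=r^2+\|\Delta\|^2$, and (7) gives $\|\Delta\|\le\delta r/s$. ∎

### A.2. Proof of Lemma 2

Condition (3) has the form $\|Lw_J-y\|\le\sqrt\ell/3$. Here $y$ is known, and $L=\chi T'_{JJ}$ is upper triangular with diagonal entries at least one.

The sum of a nonnegative unimodal function over the integers is at most its maximum plus its integral. Thus $\sum_{m\in\mathbb Z}e^{-\pi(am-c)^2}\le2$ for all $a\ge1$ and $c\in\mathbb R$. Summing over the first coordinate of $w_J$, then the second, and so on, we obtain

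$$\sum_{w_J\in\mathbb Z^J}e^{-\pi\|Lw_J-y\|^2}\le2^\ell .$$

The list therefore has at most $e^{\pi\ell/9}2^\ell\le4^\ell$ elements.

The same bound holds for every trailing principal submatrix of $L$. Fix the coordinates from last to first, keeping only partial vectors whose partial residual is at most $\sqrt\ell/3$. This search visits at most $4^\ell$ nodes per level, at cost $O(\ell)$ each. Computing the vectors $y$ for all blocks costs $O(d^2)$, as does sending. This proves the operation count.

Finally, take two distinct list elements and the last coordinate in which they differ. By triangularity, the difference there is a nonzero integer of absolute value at most $2\sqrt\ell/3$. This is impossible if $\ell=1$. In general it is nonzero modulo $p$, so the difference of the hashes is a nonzero polynomial in $\alpha$ of degree less than $\ell$. ∎

### A.3. Proof of Theorem 3

We analyze the *ideal run*, in which each receiver is handed the sender's rounded vector. This run is independent of $\alpha$. We then show that the actual run coincides with it with probability at least $1-\eta$.

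**Step 1: flat vectors.** Call a random vector $X\in\mathbb R^d$ *$\sigma$-flat* if $\|X\|\le\sigma\sqrt d$ always and

$$\mathbb Ee^{\langle u,X\rangle}\le e^{\sigma^2\|u\|^2/2}\quad\text{for all }u.$$

For a deterministic $d\times d$ matrix $M$, the vector $MX$ is then $\|M\|\sigma$-flat. By Hölder's inequality, the sum of a $\sigma$-flat and a $\sigma'$-flat vector is $(\sigma+\sigma')$-flat, with no independence needed.

Let $J$ be a block and let $G$ be an independent standard Gaussian vector on $J$. Then

$$\mathbb Ee^{\|X_J\|^2/(4\sigma^2)}=\mathbb Ee^{\langle G,X_J\rangle/(\sqrt2\sigma)}\le\mathbb Ee^{\|G\|^2/4}\le2^{\ell/2}.$$

By Markov's inequality,

$$\mathbb P\big(\|X_J\|>2\sigma\sqrt{\ell+\Lambda}\big)\le2^{-\Lambda}.\tag{8}$$

The rounding rule gives $(T(\hat v-v))_j=T_{jj}(\hat v_j-c_j)$. This is at most $\chi h$ in absolute value and has mean zero given all earlier randomness. Applying Hoeffding's lemma to one coordinate at a time shows that $T(\hat v-v)$ is $\chi h$-flat. By Lemma 1, the vectors

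$$\xi_t=R(x^t-y^t),\qquad\zeta_{i,t}=R^{-\top}\big(g_i^t-\nabla f_i(x^{t-1})\big),\qquad\bar\zeta_t=\frac1N\sum_i\zeta_{i,t}$$

are therefore $\chi^2h_t$-flat.

**Step 2: convergence.** Let $e_t=R(x^t-x^*)$ and $K=I-s^2RH_1^{-1}R^\top$. The eigenvalues of $RH_1^{-1}R^\top$ lie in $[(1+\delta)^{-1},(1-\delta)^{-1}]$, so $K$ is symmetric with $\|K\|\le\delta$. Since $R^{-\top}\bar g^t=e_{t-1}+\bar\zeta_t$,

$$e_t=\omega_tKe_{t-1}+(1-\omega_t)e_{t-2}+\nu_t,\qquad\nu_t=\xi_t-\omega_t(I-K)\bar\zeta_t .$$

The vector $\nu_t$ is $5\chi^2h_t$-flat.

Let $\mathsf T_t$ and $\mathsf U_t$ be the Chebyshev polynomials of the first and second kind, and put

$$P_t=\rho_0^t\big[(1-s)\mathsf T_t+s\mathsf U_t\big](K/\delta),\qquad Q_t=\rho_0^t\,\mathsf U_t(K/\delta).$$

Because $(1+\rho_0^2)\delta=2\rho_0$, both sequences satisfy $Z_t=(1+\rho_0^2)KZ_{t-1}-\rho_0^2Z_{t-2}$. Their initial values are $P_0=Q_0=I$, $P_1=K$ and $Q_1=(1+\rho_0^2)K$. Therefore

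$$e_t=P_tR(z_1-x^*)+\Big(P_t\xi_0+\sum_{j=1}^tQ_{t-j}\nu_j\Big).\tag{9}$$

On $[-1,1]$ we have $|\mathsf T_t|\le1$ and $|\mathsf U_t|\le t+1$. Hence $\|P_t\|\le(1+st)\rho_0^t$ and $\|Q_t\|\le(1+t)\rho_0^t$.

The first term of (9) is deterministic, with norm at most $(1+st)\rho_0^t\delta r/s$. The second is flat with parameter

$$5\chi^2\sum_{j=0}^t(1+t-j)\rho_0^{t-j}h_j\le5\chi^2h_t\sum_{m\ge0}(1+m)\gamma^m=5\chi^2\Gamma h_t=:\sigma_t .$$

By (2) and (4), $\sigma_t\sqrt d=\theta\rho^t\delta\tau/(2s)\le\theta\rho^t\delta r/s$. Since $f(x^t)-f(x^*)=\frac12\|e_t\|^2$ and $f(x^*)=\frac12r^2$, inequality (5) always holds in the ideal run.

**Step 3: accuracy of the guesses.** Put $a_t=(1+t)\rho_0^t\delta r/s$. Write $|X|_t\le c$ if $X$ is the sum of a deterministic vector of norm at most $ca_t$ and a $c\sigma_t$-flat vector.

Such bounds add under sums and are multiplied by $\|M\|$ under a deterministic matrix $M$. Since $\rho\ge\rho_0\ge\delta/2$, a bound $|X|_{t-1}\le c$ implies $|X|_t\le2c/\delta$. We have shown that $|e_t|_t\le1$ and $|\zeta_{i,t}|_t\le1$.

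For the iterates, Lemma 1 and these rules give

$$|R(x^0-z_i)|_0\le2,\qquad|R(x^t-x^{t-1})|_t\le3/\delta\quad(t\ge1).$$

For the gradients, let $M_i=R^{-\top}H_iR^{-1}$, so that $\|M_i-I\|\le\delta$. In round 1 the guess is zero, and

$$R^{-\top}g_i^1=M_iR(x^0-z_i)+\zeta_{i,1},\qquad\text{so}\qquad|R^{-\top}g_i^1|_1\le9/\delta.$$

In round $t\ge2$,

$$R^{-\top}\big(g_i^t-g_i^{t-1}-H_1(x^{t-1}-x^{t-2})\big)=(M_i-M_1)(e_{t-1}-e_{t-2})-\zeta_{i,t-1}+\zeta_{i,t}.$$

The right side satisfies $|\cdot|_t\le\frac2\delta\big(2\delta\cdot\frac3\delta+1\big)+1\le15/\delta$.

Passing to the receiver's own matrix costs a factor of at most $\chi$, by Lemma 1. Thus every message of round $t$ satisfies

$$|T'(\hat v-\tilde v)|_t\le15\chi/\delta.\tag{10}$$

**Step 4: decoding.** By (2), $a_t/\sigma_t=(2r/\tau)\sqrt\ell\,\psi_t\le2\chi\sqrt\ell\,\psi_t$. By (8), (10) and (4), a given block satisfies

$$\big\|(T'(\hat v-\tilde v))_J\big\|\le\frac{15\chi}\delta\big(a_t+2\sigma_t\sqrt{\ell+\Lambda}\big)\le\frac{150\chi^4\Gamma}\delta h_t\sqrt\ell\Big(\psi_t+\sqrt{1+\Lambda/\ell}\Big)\le\frac{q_th_t\sqrt\ell}{3\chi}$$

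except with probability $2^{-\Lambda}$. When this holds, the true $w_J$ is on the list.

The lists formed from the ideal run do not depend on $\alpha$. By Lemma 2, the probability that the true $w_J$ is on the list and shares its hash with another element is at most $4^\ell\ell/p\le\ell2^{-\Lambda}$.

There are at most $3kN$ decodings, each with at most $2d/\ell$ blocks. The total failure probability is at most

$$3kN\cdot\frac{2d}\ell\cdot2\ell\,2^{-\Lambda}\le\eta.$$

Outside this event, induction over messages and blocks shows that the actual run equals the ideal run.

**Step 5: cost.** A message has $d\log_2q_t+\lceil d/\ell\rceil(2\ell+\Lambda+1)$ bits, and

$$q_t\le\frac{900\chi^5\Gamma}\delta(1+\psi_t)\sqrt{1+\Lambda/\ell}.$$

The handshake and $\alpha$ take $O(d\log\chi+\ell+\Lambda)$ bits. This proves (6). Lemma 2 gives the operation count. ∎

For the deterministic version, drop the moment condition from the definition of flatness. Steps 2 and 3 remain valid, and (10) bounds every coordinate by $15\chi(a_t+\sigma_t\sqrt d)/\delta$. The modified modulus therefore guarantees (3), and each list is a singleton by Lemma 2. The bit count follows from $\psi_t\le\Gamma\sqrt d$.

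### A.4. Proof of Corollary 4

Here $\gamma=1/(1+s)\le0.7$, so $\chi$ and $\Gamma$ are bounded. The right side of (5) is at most $22\theta^2\delta^{2t+2}f(x^*)$, so $x^k$ is an $\epsilon$-solution.

In all three cases $\Lambda/\ell=O(1)$. Summing (6) over the rounds gives

$$(k+1)\,d\big(\log_2(1/\delta)+O(1)\big)+d\sum_{t=0}^k\log_2(1+\psi_t).$$

The first term is at most $\mathcal B(\epsilon/\theta^2)$.

In (a) and (c), $\psi_t\le(1+t)0.7^t$, so the sum is $O(1)$. In (b), $\psi_t\le\sqrt d\,(1+t)0.7^t$. The first $O(\log d)$ terms are then $O(\log d)$ each, and the rest sum to $O(1)$. Finally, in (b) and (c) we have $4^\ell\le4\sqrt d$, so $d\ell4^\ell=O(d^2)$. ∎

### A.5. Proof of Theorem 5

Given its data, $S$ and the randomness, worker $i$ has fewer than $2^{B+1}$ possible outputs.

**(a)** Let $v$ be uniform in the ball of radius $\delta/2$ in $\mathbb R^d$. Set $z_i=0$ and $z_j=v$ for $j\ne i$. Since $S$ is orthogonal, we may define $A$ and $b$ by

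$$\sqrt N\,S_j[A\ \ b]=\begin{bmatrix}I_d&z_j\\0&1\\0&0\end{bmatrix}.$$

Then $A^\top A=I$ and $x^*=(1-1/N)v$. Moreover $\|z_j-x^*\|\le\delta/2$, and $r^2=1+V\le5/4$, where $V=\frac1N\sum_j\|z_j-x^*\|^2$.

To check stability, let $w=Ax-\lambda b$ and $y=x-\lambda x^*$. Then $\|w\|^2=\|y\|^2+\lambda^2(1+V)$, and

$$\big|N\|S_jw\|^2-\|w\|^2\big|=\big|-2\lambda\langle y,z_j-x^*\rangle+\lambda^2(\|z_j-x^*\|^2-V)\big|\le\Big(\frac\delta2+\frac{\delta^2}4\Big)\|w\|^2\le\delta\|w\|^2 .$$

The data of worker $i$ do not depend on $v$, while $x^*$ is uniform in a ball of radius at least $\delta/4$. An $\epsilon$-solution lies within $\sqrt{5\epsilon/4}$ of $x^*$. Comparing volumes gives $\frac12\le2^{B+1}(20\epsilon/\delta^2)^{d/2}$, as claimed.

**(b)** Let $b=Ax^*+w$, where $x^*\sim\mathcal N(0,NI_d)$ and $w\sim\mathcal N(0,I-AA^\top)$ are independent of each other and of $S$. Then $x^*$ is the least squares solution and $r=\|w\|$. By Markov's inequality, $r^2\le10n$ with probability at least $0.9$.

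Condition on an $S$ for which $G=S_iA$ satisfies $\|G\|^2\le3/(2N)$. Worker $i$ observes $Gx^*$ plus independent Gaussian noise with covariance $I-GG^\top\succeq I/4$. The posterior precision of $x^*$ is

$$N^{-1}I+G^\top(I-GG^\top)^{-1}G\preceq(7/N)I.$$

Its posterior density is therefore at most $(7/(2\pi N))^{d/2}$.

A ball of squared radius $10n\epsilon$ has volume at most $(20\pi en\epsilon/d)^{d/2}$. Accounting for the two exceptional events,

$$\frac12\le0.2+2^{B+1}\Big(\frac{70e\,n\epsilon}{dN}\Big)^{d/2}.$$

The claim follows because $70e<200$. ∎

## B. Regularized Least Squares

*Proof of Theorem 6.* Since $\delta\le1/4$, all the norms $\|R_i\cdot\|$ are within absolute factors of $\|R\cdot\|$. The same holds for their duals, which we use for gradients.

Let $r=\|Ax^*-b\|$. By (7) and stability, $\tau_i$ is within an absolute factor of $r$, and $\|R(z_i-x^*)\|=O(\delta r)$. If $r=0$, every worker sees $\tau_i=0$ and outputs $z_i=x^*$. Otherwise the handshake succeeds and $\tau$ is within an absolute factor of $r$.

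Consider the ideal run and put $u_t=(2\delta)^{t+1}r$. Every rounding error in round $t$ has norm $O(h_t\sqrt d)=O(u_t)$.

The point $y^t$ is the image of $x^{t-1}-s^2H_1^{-1}\bar g^t$ under the proximal map of $s^2\phi$ in the norm $\|R_1\cdot\|$. This map is nonexpansive and sends $x^*-s^2H_1^{-1}\nabla f(x^*)$ to $x^*$. Also $\|I-s^2R_1^{-\top}A^\top AR_1^{-1}\|\le\delta$. Hence

$$\|R_1(x^t-x^*)\|\le\delta\|R_1(x^{t-1}-x^*)\|+O(u_t).$$

The initial error is $O(u_0)$ and $\delta u_{t-1}=u_t/2$. By induction, the errors of $x^t$ and $y^t$ are $O(u_t)$.

It remains to bound the errors of the guesses.

- For the iterate in round $t$, the error is $O(u_t/\delta)$.
- For a gradient in round 1, stability gives $\|R^{-\top}(\nabla f_i(x^0)-\nabla f_1(x^0))\|\le2\delta\|Ax^0-b\|$. With the rounding error, this is $O(u_1/\delta)$.
- For a gradient in round $t\ge2$, the identity in Step 3 of Appendix A.3 gives $O(\delta u_{t-2}+u_{t-1})=O(u_t/\delta)$.

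Thus $\|T'(\hat v-\tilde v)\|=O(h_t\sqrt d/\delta)$ always. With $\ell=d$ and $q\ge C/\delta$, condition (3) holds, and hash collisions are bounded as in Step 4. With $\ell=1$, nearest rounding and $q\ge C\sqrt d/\delta$, condition (3) also holds and no hash is needed. The bit and operation counts follow as in Step 5. ∎
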